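\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\Ab}{\mathcal{L}}

\title{A Short Proof of Equilibrium Existence\\ in Accomplice Manipulation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the men-proposing Deferred Acceptance (DA) algorithm, a man cannot gain by misreporting, but he can sometimes help a woman at no cost to himself. Hosseini, Lisowski, and Pathak proved that, in one-to-one markets with equal sides and complete strict preferences, the resulting \emph{accomplice manipulation game} has a pure Nash equilibrium (NE) that can be computed in polynomial time. We give a short proof of their theorem, for every set of strategic pairs. Strategic men promote women to the front of their lists, one at a time, subject to a single rule: DA must not match any man to a woman he has promoted. When no further promotion is possible, the profile is an NE, and its matching is stable under the true preferences. The proof uses only two textbook properties of DA, men-optimal stability and strategyproofness for the men. It needs no structural results on accomplice manipulation and no analysis of best-response dynamics.
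\end{abstract}

\section{Introduction}

Clearinghouses that assign students to schools, or doctors to hospitals, must reconcile the preferences of two groups of agents, traditionally called men and women. They usually aim for a \emph{stable} matching, so that no man and woman would both rather leave their partners for each other. The Deferred Acceptance (DA) algorithm of \citet{GS62} always finds one. When the men propose, none of them can obtain a better partner by lying \citep{DF81,Roth82}.

A man's lie can still change the partners of others. In particular, he may act as an \emph{accomplice}, reordering his list so that a chosen woman gains while he loses nothing \citep{BH19,HUV21}. If several men behave in this way, one misreport can create or destroy the opportunity for another, and it is not evident that any profile of reports leaves all of them content. \citet{HLP25} formulated this situation as a game among a given set of man--woman pairs. Their main theorem says that a pure Nash equilibrium (NE) always exists and can be found in polynomial time.

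Their proof follows a sequence of improving misreports, the \emph{push-up dynamics}. An induction along the sequence establishes two chains of set inclusions. These relate regret under the true lists to regret under the reported ones, and a potential argument then gives convergence. The proof also imports three results: no-regret push-ups shrink the set of stable matchings \citep[Theorem~1]{HUV21}; an optimal accomplice needs to promote only one woman \citep[Theorem~2]{HUV21}; and permuting a man's list on either side of his partner does not affect DA \citep{Huang06}. We know of no other proof of the theorem.

\paragraph{Our Results and Techniques.}
We reprove the theorem in the same model and for every set of strategic pairs (Theorem~\ref{thm:main}), using none of the ingredients just listed. Let each strategic man move some women to the front of his true list. Call this set of promotions \emph{safe} if no man ends up with a woman he promoted. The empty set is safe, and we enlarge it greedily. This process preserves safety by definition, and it stops because there are only $n^2$ possible promotions in a market with $n$ agents on each side.

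Thus only the final profile needs to be analyzed. We show that there, each strategic man has promoted exactly the women whom he cannot obtain by any report (Lemma~\ref{lem:menu}). A deviation that does not hurt him can therefore only withdraw proposals, and withdrawing proposals helps no woman. The whole argument is in Section~\ref{sec:existence}. The two classical facts on which it rests are stated in Section~\ref{sec:prelim} and, for completeness, proved in Appendix~\ref{app:classical}.

The remaining sections are not needed for Theorem~\ref{thm:main}. They recover three companion results of \citet{HLP25}: the equilibrium matching is stable (Theorem~\ref{thm:stable}), the push-up dynamics also reach an NE (Proposition~\ref{prop:dynamics}), and the construction solves the one-for-many game (Corollary~\ref{cor:many}).

\paragraph{Related Literature.}
Accomplice manipulation was proposed by \citet{BH19}, and \citet{HUV21} analyzed it through push-up operations. The idea of building an equilibrium by repeated promotions, starting from the truth, is due to \citet{HLP25}. The closest precursor of our construction is Theorem~2 of \citet{HUV22}: a \emph{single} accomplice serves all women best by promoting every woman whose individual promotion causes him no regret. Our final profile has all strategic men in this position simultaneously, although we do not use that theorem.

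We reason with a man's \emph{menu}, the set of partners he can obtain when the other reports are fixed. This view of strategyproofness goes back to \citet{Hammond79}, and \citet{GHT22} developed it for DA. We need only the definition, and not their characterization of the DA menu. Our Lemma~\ref{lem:mono} is a standard observation, of the kind that underlies the weak Maskin monotonicity of DA \citep{KM10}. What we add is the notion of a safe set and the observation that a safe set which cannot be extended is already an equilibrium.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Stable Matching.}
An instance $\langle M,W,\succ\rangle$ has a set $M$ of $n$ men and a set $W$ of $n$ women. Each agent $i$ has a \emph{true} list $\succ_i$, which strictly orders the whole opposite side. We write $a\succeq_i b$ if $a\succ_i b$ or $a=b$. A \emph{matching} $\mu$ pairs the men bijectively with the women, and $\mu(i)$ is the partner of $i$.

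Women report their true lists throughout. A \emph{profile} $\p=(\p_m)_{m\in M}$ therefore consists of one reported ordering of $W$ for each man. A pair $(m,w)$ \emph{blocks $\mu$ at $\p$} if $\p_m$ ranks $w$ above $\mu(m)$ and $m\succ_w\mu(w)$. A matching with no such pair is \emph{stable at $\p$}.

\paragraph{The Deferred Acceptance Algorithm.}
While some man is unmatched, he proposes to the first woman on his list who has not rejected him. She holds the best man who has proposed to her so far and rejects any other. The algorithm takes $O(n^2)$ time. We denote its outcome at $\p$ by $\mu_\p$, and we write $\Ab_m(\p)$ for the set of women whom $\p_m$ ranks above $\mu_\p(m)$.

\begin{proposition}[\citealp{GS62,MW71}]\label{prop:opt}
For every profile $\p$, the matching $\mu_\p$ is stable at $\p$. If $\nu$ is also stable at $\p$, then (i) each list $\p_m$ ranks $\mu_\p(m)$ weakly above $\nu(m)$, and (ii) $\nu(w)\succeq_w\mu_\p(w)$ for each woman $w$.
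\end{proposition}

\paragraph{Menus.}
A profile $\q$ is an \emph{$m$-deviation} from $\p$ if the two agree on every man other than $m$. The \emph{menu} of $m$ at $\p$ is
\[
A_m(\p)=\{\mu_\q(m): \q \text{ is an $m$-deviation from } \p\}.
\]
By definition, it does not depend on $m$'s own list. Strategyproofness for the men is the following statement.

\begin{proposition}[\citealp{DF81,Roth82}]\label{prop:sp}
For every profile $\p$ and man $m$, the partner $\mu_\p(m)$ is the member of $A_m(\p)$ that $\p_m$ ranks highest.
\end{proposition}

\section{Two-Sided Manipulation Games}

We recall the two games defined by \citet{HLP25}.

\paragraph{Accomplice Manipulation Game.}
The game is specified by an instance and a set $P\subseteq M\times W$ of \emph{strategic pairs}, which may overlap. Let $S$ be the set of men who occur in some pair of $P$. A \emph{strategy profile} is a profile in which all men outside $S$ are truthful. An \emph{accomplice manipulation} by $(m,w)\in P$ at $\p$ is an $m$-deviation $\q$ such that
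\[
\mu_\q(m)\succeq_m\mu_\p(m)
\qquad\text{and}\qquad
\mu_\q(w)\succ_w\mu_\p(w).
\]
Both comparisons use true preferences. An $m$-deviation that satisfies the first is called \emph{no-regret}. A strategy profile is an \emph{NE} if no pair in $P$ has an accomplice manipulation there.

\paragraph{One-for-Many Manipulation Game.}
Here each man in a given set $S$ has a set of beneficiary women. A manipulation is a no-regret deviation that makes one of his beneficiaries better off and none of them worse off. Strategy profiles and equilibria are defined as before.

\section{Accomplice Manipulation Games}\label{sec:accomplice}

An accomplice helps by making proposals that are eventually rejected, as a small example shows.

\begin{example}[A rejected proposal can help]\label{ex:small}
Let $P=\{(m_3,w_1)\}$, and let the true lists, best first, be
\[
\begin{array}{llll@{\qquad\qquad}llll}
m_1: & w_1 & w_2 & w_3 & w_1: & m_2 & m_3 & m_1\\
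m_2: & w_2 & w_1 & w_3 & w_2: & m_1 & m_2 & m_3\\
m_3: & w_3 & w_1 & w_2 & w_3: & m_3 & m_1 & m_2
\end{array}
\]
Truthful reports match each $m_i$ to $w_i$. If $m_3$ moves $w_1$ to the front, he displaces $m_1$, who displaces $m_2$, who in turn displaces $m_3$. So $m_3$ still ends up with $w_3$, while $w_1$ obtains her first choice.
\end{example}

We construct an equilibrium by adding such proposals until no more can be added.

\subsection{Existence and Computation of an NE}\label{sec:existence}

\begin{definition}[Safe sets]
For $X\subseteq S\times W$ and $m\in M$, let $X_m=\{w:(m,w)\in X\}$. In the strategy profile $\p^X$, each man $m$ lists $X_m$ first and $W\setminus X_m$ afterwards, both in his true order. The set $X$ is \emph{safe} if $\mu_{\p^X}(m)\notin X_m$ for every man $m$. A safe set is \emph{saturated} if adding any one further pair of $S\times W$ makes it unsafe.
\end{definition}

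In Example~\ref{ex:small}, the set $\{(m_3,w_1),(m_3,w_2)\}$ is saturated. Directly from the definition, every safe set $X$ and every man $m$ satisfy
\begin{equation}\label{eq:above}
\Ab_m(\p^X)=X_m\cup\{w: w\succ_m\mu_{\p^X}(m)\}.
\end{equation}

\begin{theorem}[Existence of an NE]\label{thm:main}
For every instance and every $P\subseteq M\times W$, the accomplice manipulation game has an NE that can be computed in polynomial time. Specifically, $\p^X$ is an NE for every saturated set $X$, and such a set can be found with at most $n^2|S|^2$ runs of DA.
\end{theorem}

The first sentence is Theorem~1 of \citet{HLP25}. We begin by noting that the withdrawal of rejected proposals preserves stability.

\begin{lemma}\label{lem:mono}
Let $\q$ be an $m$-deviation from $\p$ with $\mu_\q(m)=\mu_\p(m)$ and $\Ab_m(\q)\subseteq\Ab_m(\p)$. Then $\mu_\p$ is stable at $\q$.
\end{lemma}

\begin{proof}
A man who ranks a woman above his $\mu_\p$-partner in $\q$ also does so in $\p$. Hence a pair blocking $\mu_\p$ at $\q$ would block it at $\p$.
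\end{proof}

The key step identifies the menus at a saturated set.

\begin{lemma}\label{lem:menu}
If $X$ is saturated, then $A_m(\p^X)=W\setminus X_m$ for every $m\in S$.
\end{lemma}

\begin{proof}
Write $\p=\p^X$ and $A=A_m(\p)$. Man $m$ ranks all of $X_m$ above his partner, so $A\cap X_m=\emptyset$ by Proposition~\ref{prop:sp}. Suppose that some woman $x$ lies in neither $A$ nor $X_m$. Put $Y=X\cup\{(m,x)\}$ and $\rr=\p^Y$. We show that $Y$ is safe, contradicting saturation.

Man $m$ has the same menu $A$ at $\p$ and at $\rr$. Since $A$ is disjoint from $Y_m$, both of his lists rank $A$ in the true order. Proposition~\ref{prop:sp} gives $\mu_\rr(m)=\mu_\p(m)\notin Y_m$.

The only change from $\p_m$ to $\rr_m$ is that $x$ is promoted, so $\Ab_m(\p)\subseteq\Ab_m(\rr)$. By Lemma~\ref{lem:mono}, $\mu_\rr$ is stable at $\p$. By Proposition~\ref{prop:opt}(i), every other man $m'$ ranks $\mu_\rr(m')$ weakly below $\mu_\p(m')$ in $\p_{m'}$, and hence below all of $X_{m'}=Y_{m'}$. Thus $Y$ is safe.
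\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start with the safe set $X=\emptyset$. As long as some pair of $(S\times W)\setminus X$ can be added to $X$ without losing safety, add it. There are at most $n|S|$ searches for such a pair, and each takes at most $n|S|$ runs of DA. The final set is saturated.

Now let $X$ be any saturated set, let $\p=\p^X$, and let $\q$ be a no-regret $m$-deviation from $\p$, where $m\in S$. By Lemma~\ref{lem:menu}, the menu of $m$ at both profiles is $W\setminus X_m$. The list $\p_m$ ranks this set in the true order, so $\mu_\p(m)$ is his true favorite in it, by Proposition~\ref{prop:sp}. As $\q$ is no-regret, $\mu_\q(m)=\mu_\p(m)$. Proposition~\ref{prop:sp} also shows that $\Ab_m(\q)$ contains no woman from the menu, so
\[
\Ab_m(\q)\subseteq X_m\subseteq\Ab_m(\p).
\]
By Lemma~\ref{lem:mono}, $\mu_\p$ is stable at $\q$. Proposition~\ref{prop:opt}(ii), applied at $\q$, gives $\mu_\p(w)\succeq_w\mu_\q(w)$ for every woman $w$. No woman gains from $\q$, and therefore $\p$ is an NE.
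\end{proof}

\subsection{Properties of NE}

\paragraph{Stability.}
The equilibrium of \citet[Theorem~2(i)]{HLP25} yields a stable matching. Ours has the same property.

\begin{theorem}[Stability]\label{thm:stable}
For every safe set $X$, and in particular for every saturated one, the matching $\mu_{\p^X}$ is stable under the true preferences.
\end{theorem}

\begin{proof}
By \eqref{eq:above}, every woman whom a man truly prefers to his partner is also reported above that partner. A pair blocking $\mu_{\p^X}$ under the true preferences would therefore block it at $\p^X$.
\end{proof}

By Proposition~\ref{prop:opt}, all women weakly prefer this matching to the truthful outcome, and all men weakly prefer the truthful outcome.

\paragraph{Reaching an NE by Better Responses.}
An individual step of our algorithm need not benefit any woman, whereas each step of the original algorithm is an accomplice manipulation. Menus handle that process too. A \emph{push-up} by $m$ at $\p$ moves a nonempty set of women from below $\mu_\p(m)$ to above her, keeping the order of the women who remain below. A \emph{push-up dynamic} starts at the truthful profile and, for as long as possible, applies a push-up that is an accomplice manipulation for some pair in $P$.

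\begin{proposition}[cf.\ \citealp{HLP25}]\label{prop:dynamics}
Every push-up dynamic stops within $(n-1)|S|$ steps, at an NE whose matching is stable under the true preferences.
\end{proposition}

The proof is in Appendix~\ref{app:dynamics}.

\section{Beyond Accomplice Manipulation Games}

Saturated sets depend on $P$ only through the set $S$ of strategic men. One profile therefore serves for every choice of beneficiaries, which recovers Corollary~1 of \citet{HLP25}.

\begin{corollary}\label{cor:many}
Every one-for-many manipulation game has an NE that can be computed in polynomial time and whose matching is stable under the true preferences.
\end{corollary}

\begin{proof}
Compute a saturated set $X\subseteq S\times W$. The proof of Theorem~\ref{thm:main} shows that a no-regret deviation from $\p^X$ by a man in $S$ benefits no woman at all. Stability follows from Theorem~\ref{thm:stable}.
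\end{proof}

\section{Conclusion and Future Work}

An equilibrium of the accomplice manipulation game arises when each strategic man lists the women he cannot obtain first and the others in his true order. A greedy search finds such a profile. We have kept that search as plain as possible, and it takes $O(n^6)$ time in the worst case. It would be interesting to know whether an NE can be found in $O(n^2)$ time, like a single run of DA. Another question is which stable matchings arise from saturated sets.

\begin{thebibliography}{99}

\bibitem[Bendlin and Hosseini(2019)]{BH19}
T.~Bendlin and H.~Hosseini.
Partners in crime: Manipulating the deferred acceptance algorithm through an accomplice.
In \emph{Proceedings of AAAI}, pages 9917--9918, 2019.

\bibitem[Dubins and Freedman(1981)]{DF81}
L.~E. Dubins and D.~A. Freedman.
Machiavelli and the Gale--Shapley algorithm.
\emph{American Mathematical Monthly}, 88(7):485--494, 1981.

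\bibitem[Gale and Shapley(1962)]{GS62}
D.~Gale and L.~S. Shapley.
College admissions and the stability of marriage.
\emph{American Mathematical Monthly}, 69(1):9--15, 1962.

\bibitem[Gale and Sotomayor(1985)]{GSo85}
D.~Gale and M.~Sotomayor.
Some remarks on the stable matching problem.
\emph{Discrete Applied Mathematics}, 11(3):223--232, 1985.

\bibitem[Gonczarowski et~al.(2022)]{GHT22}
Y.~A. Gonczarowski, O.~Heffetz, and C.~Thomas.
Strategyproofness-exposing descriptions of matching mechanisms.
arXiv:2209.13148, 2022 (revised 2026).

\bibitem[Hammond(1979)]{Hammond79}
P.~J. Hammond.
Straightforward individual incentive compatibility in large economies.
\emph{Review of Economic Studies}, 46(2):263--282, 1979.

\bibitem[Hosseini et~al.(2021)]{HUV21}
H.~Hosseini, F.~Umar, and R.~Vaish.
Accomplice manipulation of the deferred acceptance algorithm.
In \emph{Proceedings of IJCAI}, pages 231--237, 2021. Theorem numbers refer to arXiv:2012.04518.

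\bibitem[Hosseini et~al.(2022)]{HUV22}
H.~Hosseini, F.~Umar, and R.~Vaish.
Two for one \& one for all: Two-sided manipulation in matching markets.
In \emph{Proceedings of IJCAI}, pages 321--327, 2022. Theorem numbers refer to arXiv:2201.08774.

\bibitem[Hosseini et~al.(2025)]{HLP25}
H.~Hosseini, G.~Lisowski, and S.~Pathak.
Two-sided manipulation games in stable matching markets.
arXiv:2506.00554, 2025.

\bibitem[Huang(2006)]{Huang06}
C.-C. Huang.
Cheating by men in the Gale--Shapley stable matching algorithm.
In \emph{Proceedings of ESA}, pages 418--431, 2006.

\bibitem[Kojima and Manea(2010)]{KM10}
F.~Kojima and M.~Manea.
Axioms for deferred acceptance.
\emph{Econometrica}, 78(2):633--653, 2010.

\bibitem[McVitie and Wilson(1971)]{MW71}
D.~G. McVitie and L.~B. Wilson.
The stable marriage problem.
\emph{Communications of the ACM}, 14(7):486--490, 1971.

\bibitem[Roth(1982)]{Roth82}
A.~E. Roth.
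The economics of matching: Stability and incentives.
\emph{Mathematics of Operations Research}, 7(4):617--628, 1982.

\end{thebibliography}

\appendix

\section{Omitted Material from Section~\ref{sec:prelim}}\label{app:classical}

We reproduce the standard proofs of the two classical propositions. The second is the blocking lemma argument found in \citet{GSo85}. DA is run one proposal at a time.

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Once a woman has received a proposal she always holds a man, and her partner only improves. No man is rejected by all $n$ women, since they would then hold $n$ other men. So DA ends with a matching $\mu$ after at most $n^2$ proposals. Every woman whom $m$ ranks above $\mu(m)$ has rejected him and prefers her final partner. Hence $\mu$ is stable at $\p$.

Let $\nu$ be stable at $\p$. If (i) fails, consider the first time that a man $m$ is rejected by $w=\nu(m)$, say in favor of $m'$. At that time $m'$ has not been rejected by $\nu(m')\neq w$, so he ranks $w$ above $\nu(m')$. Then $(m',w)$ blocks $\nu$, a contradiction. This proves (i), which also shows that the order of proposals is irrelevant. If (ii) fails at $w$, let $m=\mu(w)$. Then $m\succ_w\nu(w)$, and by (i) he ranks $w$ above $\nu(m)\neq w$. So $(m,w)$ blocks $\nu$, again a contradiction.
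\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sp}]
Let $\q$ be an $m$-deviation from $\p$, and write $\mu=\mu_\p$ and $\nu=\mu_\q$. All men's rankings below refer to $\p$. Let $B$ be the set of men who rank their $\nu$-partner above their $\mu$-partner, and suppose that $m\in B$.

It suffices to find a man $b\notin B$ and a woman $w$ such that $b\succ_w\nu(w)$ and $b$ ranks $w$ weakly above $\mu(b)$. Indeed, $b$ then ranks $w$ above $\nu(b)\neq w$. Since $\q_b=\p_b$, the pair $(b,w)$ blocks $\nu$ at $\q$, which is impossible.

Every woman $w\in\nu(B)$ rejects $\nu(w)$ during the run of DA at $\p$. If one such woman lies outside $\mu(B)$, take $b=\mu(w)$. Otherwise $\nu(B)=\mu(B)$. Consider the last proposal made by any man in $B$. Its recipient $w$ is his final partner, so $w\in\nu(B)$. A rejected man always proposes again, so no man in $B$ is rejected at this step or later. Thus $w$ rejected $\nu(w)$ earlier, and she holds some man $b\succ_w\nu(w)$ when the proposal arrives. She now rejects $b$. Hence $b\notin B$, and $b$ ranks $w$ above $\mu(b)$.
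\end{proof}

\section{Omitted Material from Section~\ref{sec:accomplice}}\label{app:dynamics}

\begin{proof}[Proof of Proposition~\ref{prop:dynamics}]
The \emph{tail} of a man is the part of his list from his DA partner onwards. Initially all tails are in the true order. Suppose that this holds at $\p$. By Proposition~\ref{prop:sp}, a man's menu is contained in his tail, so a no-regret deviation leaves his partner unchanged. If $m$ takes a step from $\p$ to $\rr$, Lemma~\ref{lem:mono} therefore shows that $\mu_\rr$ is stable at $\p$. By Proposition~\ref{prop:opt}(i), the tail of every other man is replaced by a suffix of itself, while the tail of $m$ loses the women he pushed up. So all tails remain in the true order. Moreover, the total length of the tails of the men in $S$ strictly decreases. It lies between $|S|$ and $n|S|$, which gives the bound on the number of steps.

Let $\p$ be the final profile. Since tails are in the true order, a pair blocking $\mu_\p$ under the true preferences would block it at $\p$. This proves stability.

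Finally, suppose that $(m,w)\in P$ has an accomplice manipulation $\q$ at $\p$. As above, $\mu_\q(m)=\mu_\p(m)$. Obtain $\rr$ from $\p$ by pushing up all women in $m$'s tail who are not in $A_m(\p)$, with $\rr=\p$ if there are none. Proposition~\ref{prop:sp} gives $\mu_\rr(m)=\mu_\p(m)$ and
\[
\Ab_m(\q)\subseteq W\setminus A_m(\p)=\Ab_m(\rr).
\]
By Lemma~\ref{lem:mono} and Proposition~\ref{prop:opt}(ii), $\mu_\rr(w)\succeq_w\mu_\q(w)\succ_w\mu_\p(w)$. Hence $\rr\neq\p$, and $\rr$ is a further step of the dynamic, a contradiction.
\end{proof}

\end{document}
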